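# Identifiability and near-minimax posterior contraction in a nonparametric graphical model for counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models with nonparametric random effects can describe overdispersed and multimodal counts, but little is known about whether their edges can be recovered. For the CONGA model of Roy and Dunson, existing theory gives posterior consistency, without a rate, for a fixed number of nodes and bounded random effects. We prove that the model is identifiable and that the error in the edge coefficients is locally at most a constant times the Hellinger distance. On graphs of bounded degree, the constant does not depend on the number of nodes $P$. With $n$ observations and exponentially tailed random effects, the posterior for the edge coefficients contracts in Euclidean norm at rate $\sqrt{P\log^3 n/n}$, which is minimax up to a logarithmic factor. We also construct a moment estimator with the minimax entrywise rate $\sqrt{\log P/n}$. It recovers the graph from $O(\log P)$ observations when the nonzero coefficients are bounded away from zero, even if the counts have infinite mean.

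## 1 Introduction

An undirected graphical model represents the dependence among $X_1,\ldots,X_P$ by a graph with one node for each variable. In many applications the graph is the object of interest. Theory for a flexible model should therefore show that the edges are learned, and not only the distribution of the data.

For counts, the Poisson auto-model of Besag (1974) permits only negative interactions. Yang et al. (2013) gave modifications that allow both signs. Yang et al. (2015) proved graph recovery for models with parametric exponential family conditionals, and Yang, Ning and Liu (2018) allowed unspecified base measures. Chen, Bhadra and Chakraborty (2024) obtained posterior contraction rates in parametric graphical models of increasing dimension. In these results the observed vector is itself a Markov random field.

Roy and Dunson (2020) introduced count nonparametric graphical analysis (CONGA), which combines bounded edge potentials with a random effect of unknown distribution at each node. Their main theorem (Theorem 3 in the arXiv version) asserts posterior consistency for fixed $P$ when the logarithms of the random effects are bounded. Its proof uses the theorem of Schwartz (1965), which gives concentration near the true probability mass function (pmf). Passing from the pmf to the edges requires identifiability, which they do not examine. We know of no later identifiability result or convergence rate for this model.

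The difficulty is that the Markov property is available only conditionally on the random effects, and the normalizing constant couples these effects. Results for related mixtures do not address this. Favaro and Fortini (2026) obtain Hellinger rates for Dirichlet process mixtures of Poisson kernels without interactions, in fixed dimension and with compact support. Their one-dimensional rate, $\log n/\sqrt{n\log\log n}$, has a smaller logarithmic factor than ours. Sood and Shah (2026) estimate an interaction matrix shared by two mixture components, whereas CONGA has $P$ arbitrary mixing distributions.

We strengthen the theorem of Roy and Dunson to a contraction rate for the parameters themselves, allowing growing $P$ and unbounded random effects. The main tool is a family of bounded moment equations that do not involve the mixing distributions. We show that finitely many of them determine each edge, by continuing the equations analytically around a branch point of the arctangent.

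Several ingredients have precedents. The equations combine the Poisson shift identity of Robbins (1956) with reweighting by local energies, as in interaction screening (Vuffray et al., 2016). Eliminating random effects through moment restrictions is the aim of functional differencing (Bonhomme, 2012). Compactness proofs of inverse inequalities for mixtures appear in Chen (1995) and Nguyen (2013). Variance bounds by conditional centering are familiar from pseudo-likelihood theory (Chatterjee, 2007), and our discretization follows Ghosal and van der Vaart (2001).

Section 2 describes the model, the moment equations and the priors. Section 3 states the identifiability, contraction and lower bound results. Section 4 gives the moment estimator, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Modeling

Edge coefficients form a symmetric $P\times P$ matrix with zero diagonal, where $P\ge2$. For such a matrix $\delta$, write

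$$\|\delta\|_2^2=\sum_{j<l}\delta_{jl}^2,\qquad \|\delta\|_\infty=\max_{j<l}|\delta_{jl}|,\qquad \sigma_{jl}(\delta)=\max_m\max(|\delta_{jm}|,|\delta_{lm}|).$$

Its graph consists of the pairs with nonzero entries. Given $d\ge1$ and $B>0$, let $\mathcal B$ be the set of these matrices with entries in $[-B,B]$ and maximum degree at most $d$. For pmfs, the Hellinger distance is defined by $h^2(p,q)=\sum_x\{\sqrt{p(x)}-\sqrt{q(x)}\}^2$, so that $h^2\le\|p-q\|_1\le2h$.

### 2.1 Model

Fix $\theta>0$, and put $F(x)=(\arctan x)^\theta$ and $U=(\pi/2)^\theta$. Given random effects $\lambda\in(0,\infty)^P$, the CONGA pmf on $\mathbb N_0^P$ is

$$p(x\mid\lambda,\beta)=\frac{e^{-Q_\beta(x)}}{A(\lambda,\beta)}\prod_{j=1}^P\frac{\lambda_j^{x_j}}{x_j!},\qquad Q_\beta(x)=\sum_{j<l}\beta_{jl}F(x_j)F(x_l),$$

where $A$ is the normalizing constant. The effects $\lambda_j\sim D_j$ are independent and are drawn afresh for each observation. With $\kappa=(\beta,D_1,\ldots,D_P)$, the data are $n$ independent draws from

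$$p_\kappa(x)=\int p(x\mid\lambda,\beta)\prod_j dD_j(\lambda_j).$$

To eliminate the $D_j$, define for $t\in[1/4,3/4]$ an operator on sequences by

$$(\mathcal T_tg)(x)=x\sum_{y=0}^{x-1}\binom{x-1}{y}(-t)^{x-1-y}g(y),\qquad(\mathcal T_tg)(0)=0.$$

Let $\mathcal T_t^{(j)}$ denote its action on coordinate $j$. For a candidate matrix $b$, set

$$T_j^t(x;b)=e^{Q_b(x)}\big(\mathcal T_t^{(j)}e^{-Q_b}\big)(x),\qquad T_{jl}^{t,t'}(x;b)=e^{Q_b(x)}\big(\mathcal T_t^{(j)}\mathcal T_{t'}^{(l)}e^{-Q_b}\big)(x).$$

The terms of $Q_b$ that involve neither $j$ nor $l$ cancel. Hence these statistics depend only on rows $j,l$ of $b$ and on the counts at $j$, $l$ and their neighbors in the graph of $b$.

**Lemma 1.** *(a) If $X\mid\lambda$ has pmf $p(\cdot\mid\lambda,b)$, then*

$$E\{T_j^t(X;b)\mid\lambda,X_{-j}\}=\lambda_je^{-t\lambda_j},\qquad E\{T_{jl}^{t,t'}(X;b)\mid\lambda,X_{-(j,l)}\}=\lambda_je^{-t\lambda_j}\lambda_le^{-t'\lambda_l}.$$

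*(b) There is a constant $C=C(\theta,d,B)$ such that each $T\in\{T_j^t,T_l^{t'},T_{jl}^{t,t'}\}$ satisfies, for all $x$ and all $b,b'\in\mathcal B$,*

$$|T(x;b)|\le C,\qquad|T(x;b)-T(x;b')|\le C\sigma_{jl}(b-b').$$

Since $\lambda_j$ and $\lambda_l$ are independent, part (a) gives

$$E_\kappa T_{jl}^{t,t'}(X;b)=E_\kappa T_j^t(X;b)\,E_\kappa T_l^{t'}(X;b)\quad\text{for every }\kappa=(b,D_1,\ldots,D_P).\tag{1}$$

### 2.2 Prior structure

The mixing distributions receive the prior of Roy and Dunson. Independently over $j$, we take $D_j\mid M_j\sim\mathrm{DP}(M_jD_*)$, where $D_*$ is a fixed gamma distribution and $M_j$ has a fixed gamma prior. Independently of these, $\beta$ has one of two priors.

The *Gaussian prior*, which is their choice, makes the $\beta_{jl}$ independent centered normal variables with a fixed variance. We use it for fixed $P$. The *sparse prior* draws a graph uniformly among those of maximum degree at most $d$, and gives its edges independent uniform coefficients on $[-B,B]$. We use it when $P$ may grow. Posteriors are formed from the likelihood $p_\kappa$.

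## 3 Theoretical properties

Let $\kappa^0=(\beta^0,D_1^0,\ldots,D_P^0)$ be the true parameter, with pmf $p_0$ and expectation $E_0$. Both $P$ and $\kappa^0$ may depend on $n$.

*Assumptions*

1. $\beta^0\in\mathcal B$.
2. For fixed $\rho\in(0,1]$ and $L\ge2$, we have $\int(\lambda^\rho+\lambda^{-\rho})\,dD_j^0\le L$ for every $j$.
3. There are numbers $R_n\ge\log n$ such that $\max_jD_j^0((R_n,\infty))\le n^{-4}$ for large $n$, and
$$\varepsilon_n:=R_n\sqrt{P\log n/n}\to0.$$

For fixed $P$, Assumption 1 is no restriction, because we can take $d=P-1$ and $B$ large. Assumption 2 permits infinite means. Assumption 3 is needed only for the posterior. Unless stated otherwise, constants $c,C,C_1,\ldots$ are positive and depend only on $(\theta,d,B,\rho,L)$ and the prior hyperparameters.

The first result shows that finitely many of the equations (1) control each edge. Put $t_r=1/4+1/(2r)$ and

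$$\Delta_{jl}^K(b)=\max_{1\le r,r'\le K}\Big|E_0T_{jl}^{t_r,t_{r'}}(X;b)-E_0T_j^{t_r}(X;b)\,E_0T_l^{t_{r'}}(X;b)\Big|.$$

**Theorem 2.** *For every $\eta>0$ there is an integer $K=K(\eta,\theta,d,B,\rho,L)$ such that, under Assumptions 1 and 2, for every $P$, every $b\in\mathcal B$ and all $j\ne l$,*

$$|b_{jl}-\beta^0_{jl}|\le K\Delta_{jl}^K(b)+\eta\,\sigma_{jl}(b-\beta^0).$$

We compare mixing distributions through

$$\ell(D,D')=\sup_{1/4\le t\le3/4}\Big|\int\lambda e^{-t\lambda}\,d(D-D')(\lambda)\Big|.$$

By the continuity theorem for Laplace transforms, $\ell(D_k,D)\to0$ implies vague convergence on $(0,\infty)$. Since $D$ is a probability measure, it also implies weak convergence. For $\kappa=(b,D_1,\ldots,D_P)$, define

$$\operatorname{dist}(\kappa,\kappa^0)=\|b-\beta^0\|_2+\max_j\ell(D_j,D_j^0).$$

**Theorem 3.** *Under Assumptions 1 and 2, every $\kappa$ with $b\in\mathcal B$ and arbitrary distributions $D_j$ on $(0,\infty)$ satisfies*

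$$\min\{1,\operatorname{dist}(\kappa,\kappa^0)\}\le C\,h(p_\kappa,p_0).$$

Taking $d=P-1$ and enlarging $B$ shows that $p_\kappa=p_0$ implies $\kappa=\kappa^0$, with no restriction on $\kappa$. The theorem needs no condition of weak dependence or correlation decay. Our main result follows.

**Theorem 4.** *Under Assumptions 1–3 and the sparse prior, for all sufficiently large $n$,*

$$E_0\,\Pi\big\{h(p_\kappa,p_0)+\operatorname{dist}(\kappa,\kappa^0)>C\varepsilon_n\ \big|\ \text{data}\big\}\le Cn^{-2}.$$

*For fixed $P$ and $\kappa^0$, the same holds under the Gaussian prior, with $C$ allowed to depend on $P$ and $\kappa^0$.*

If the $D_j^0$ have uniformly exponential tails, we may take $R_n\asymp\log n$, which gives

$$\varepsilon_n\asymp\sqrt{P\log^3n/n}.$$

This covers gamma random effects and every truth allowed by the theorem of Roy and Dunson. If the $\log\lambda_j$ are uniformly sub-Gaussian, an extension for which they assert consistency without details, then $R_n=\exp\{O(\sqrt{\log n})\}$ and $\varepsilon_n=\sqrt P\,n^{-1/2+o(1)}$. The bound in Theorem 4 is summable, so contraction holds almost surely at a fixed truth. Since $\|\cdot\|_\infty\le\|\cdot\|_2$, graph selection is an immediate consequence.

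**Corollary 5.** *In either setting of Theorem 4, let $a_n/\varepsilon_n\to\infty$ and suppose that every nonzero $|\beta_{jl}^0|$ is at least $2a_n$. Then the posterior probability that $\{(j,l):|\beta_{jl}|>a_n\}$ is the true edge set tends to one in probability.*

The rate for $\beta$ under exponential tails is optimal up to a logarithmic factor, even when the mixing distributions are known.

**Theorem 6.** *Let $P\ge12$, $n\ge\log P$ and $a=c\sqrt{\log P/n}$, with $c$ sufficiently small. Consider truths in which each $D_j^0$ is the point mass at 1 and the graph is a matching with all coefficients equal to $a$. For any estimator $\tilde\beta$, each of the following events has probability at least $1/2$ under some such truth:*

1. *$\|\tilde\beta-\beta^0\|_\infty\ge a/2$;*
2. *$\|\tilde\beta-\beta^0\|_2\ge a\sqrt P/4$;*
3. *the graphs of $\tilde\beta$ and $\beta^0$ differ.*

## 4 Computation

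The moment equations also give an estimator that needs no normalizing constant and allows $P$ to be much larger than $n$. Take $K$ from Theorem 2 with $\eta=1/12$. Let $\hat\Delta_{jl}$ be $\Delta^K_{jl}$ with expectations replaced by sample means. Start from $\hat\beta^{(0)}=0$. For $k=0,\ldots,\lfloor\log_2n\rfloor$, put $r_k=2^{-k}B$ and carry out these steps for each pair $j<l$.

(i) List all $b\in\mathcal B$ that have entries in $(B/n)\mathbb Z$, vanish outside rows and columns $j,l$, and satisfy $\sigma_{jl}(b-\hat\beta^{(k)})\le2r_k$.

(ii) Choose a listed $b$ minimizing $\hat\Delta_{jl}(b)$, and set $\hat\beta^{(k+1)}_{jl}=\hat\beta^{(k+1)}_{lj}=b_{jl}$.

(iii) If the list is empty, retain the previous value of this entry.

Let $\hat\beta$ be the last iterate. For fixed $d$, the procedure uses $O(P^{2d+2}n^{2d}\log n)$ evaluations of $\hat\Delta_{jl}$.

**Theorem 7.** *Under Assumptions 1 and 2, for all $n$, $P$ and $s>0$, with probability at least $1-e^{-s}$,*

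$$\|\hat\beta-\beta^0\|_\infty\le C\sqrt{(\log P+s)/n}.$$

On this event, set to zero the entries of $\hat\beta$ whose magnitude is at most the right side. The result has Euclidean error at most $C\sqrt{P(\log P+s)/n}$. It has the correct graph if every nonzero $|\beta^0_{jl}|$ exceeds twice the threshold. All three guarantees match Theorem 6 up to constants.

## 5 Discussion

The unknown mixing distributions in CONGA do not change the minimax order of the error in the edge coefficients. Under exponential tails, the posterior attains this order in Euclidean norm up to a logarithmic factor.

Several questions remain. The constants, including $K$, come from a compactness argument and are not explicit, so Section 4 establishes attainability rather than a tuned practical method. Our posterior result requires at least $P\log^3n=o(n)$, and we have not shown that the posterior attains the entrywise rate of Theorem 7. As in the theorem of Roy and Dunson, $\theta$ is prespecified and the likelihood is exact. The pseudo-posterior used in their sampler needs a separate analysis.

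Roy and Dunson also ask about graph selection with growing $P$ and fixed effects. Taking point masses for the $D_j^0$ answers this when the effects are constant across observations and bounded away from zero and infinity. Arbitrary observation-specific fixed effects are not covered.

## Appendix

Write $e_j$ for the $j$th unit vector and $\|\nu\|$ for the total variation norm of a measure. We use two preliminary facts.

*Poisson comparison.* For $b\in\mathcal B$, the terms of $Q_b$ involving node $j$ sum to at most $dBU^2$ in absolute value. With $\Lambda=e^{2dBU^2}$, this gives

$$\Lambda^{-1}\operatorname{Poi}(x_j;\lambda_j)\le p(x_j\mid x_{-j},\lambda,b)\le\Lambda\operatorname{Poi}(x_j;\lambda_j).\tag{2}$$

*Representation of $F$.* For each $\gamma\in(0,1)$ there is a finite complex measure $\nu$ on $(0,1]$ such that

$$F(z)=\int u^{z-\gamma}\,d\nu(u),\qquad\operatorname{Re}z\ge\gamma.\tag{3}$$

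Indeed, the principal arctangent maps $\{\operatorname{Re}z>0\}$ into the strip $\{0<\operatorname{Re}\zeta<\pi/2\}$, so $F$ is holomorphic on this half-plane. The identity $\arctan z=\pi/2-\arctan(1/z)$ gives $|F(z)-U|\le C_\gamma/(1+|z|)$ for $\operatorname{Re}z\ge\gamma/2$. Thus $F-U$ has uniformly bounded $L^2$ norms on vertical lines there. By the Paley–Wiener theorem (Rudin, 1987, Theorem 19.2), it is the Laplace transform of an $L^2$ function:

$$F(z)-U=\int_0^\infty e^{-(z-\gamma/2)s}f(s)\,ds,\qquad f\in L^2(0,\infty).$$

The function $e^{-\gamma s/2}f(s)$ is integrable. Substituting $u=e^{-s}$ and adding mass $U$ at $u=1$ proves (3).

A product of functions of the form (3) has the same form, with the multiplicative convolution of the measures. The norm of this convolution is at most the product of the norms. The same holds in two variables.

### Proof of Lemma 1

For bounded $g$, multiplication of power series gives

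$$\sum_x(\mathcal T_tg)(x)\frac{\lambda^x}{x!}=\lambda e^{-t\lambda}\sum_yg(y)\frac{\lambda^y}{y!}.$$

Applying this to $e^{-Q_b}$ in one or two coordinates proves (a).

For (b), take $\gamma=1/2$ in (3). For $k\ge1$, let $\nu_k$ represent $F^k$, with $\|\nu_k\|\le\|\nu\|^k$. Since $F(0)=0$, for $x\ge1$ we have

$$(\mathcal T_tF^k)(x)=x\int u^{-1/2}\big\{(u-t)^{x-1}-(-t)^{x-1}\big\}\,d\nu_k(u).$$

By the mean value theorem, the expression in braces is at most $(x-1)u(3/4)^{x-2}$ in absolute value. Also $(\mathcal T_t1)(x)=x(1-t)^{x-1}$. Hence $\sup_x|\mathcal T_tF^k(x)|\le C\|\nu\|^k$ for all $k\ge0$.

Now $T_{jl}^{t,t'}=e^q\,\mathcal T_t^{(j)}\mathcal T_{t'}^{(l)}e^{-q}$, where

$$q=s_1F(x_j)+s_2F(x_l)+s_3F(x_j)F(x_l),$$

$s_1=\sum_{m\ne j,l}b_{jm}F(x_m)$, $s_2=\sum_{m\ne j,l}b_{lm}F(x_m)$ and $s_3=b_{jl}$. Expanding $e^{-q}$ shows that this is an entire function of $s\in\mathbb C^3$ bounded by $Ce^{C\|s\|_1}$, uniformly in $x_j,x_l,t,t'$. By Cauchy's estimates it is uniformly Lipschitz on bounded sets. On $\mathcal B$ the vector $s$ is bounded, and replacing $b$ by $b'$ changes it by at most $C\sigma_{jl}(b-b')$. The one-node statistics are handled in the same way. ∎

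### Proof of Theorem 2

Relabel the pair as $(1,2)$, and put $\delta=b-\beta^0$, $\sigma=\sigma_{12}(\delta)$ and $\gamma=\rho/2$. The claim is trivial if $\sigma=0$. Otherwise define

$$\tau=\delta_{12}/\sigma,\qquad S_k=\sigma^{-1}\sum_{m>2}\delta_{km}F(X_m)\quad(k=1,2).$$

Then $\sigma\le2B$, $|\tau|\le1$ and $|S_k|\le2dU$. Let $Y=(\lambda_1,\lambda_2,X_1,X_2,S_1,S_2)$, distributed according to the truth.

*Step 1: the moments at an incorrect matrix.* Define

$$\begin{aligned}W(z,w)={}&S_1\{F(X_1+z)-F(X_1)\}+S_2\{F(X_2+w)-F(X_2)\}\\&+\tau\{F(X_1+z)F(X_2+w)-F(X_1)F(X_2)\},\end{aligned}$$

so that $\sigma W(z,w)=Q_\delta(X+ze_1+we_2)-Q_\delta(X)$. Let $\phi_\sigma(v)=\sum_{k\ge1}\sigma^{k-1}v^k/k!$, which equals $(e^{\sigma v}-1)/\sigma$ for $\sigma>0$ and $v$ for $\sigma=0$. Put $\psi=\phi_\sigma(W)$ and

$$G(t,t')=\lambda_1\lambda_2\sum_{i,i'\ge0}\frac{(-t\lambda_1)^i(-t'\lambda_2)^{i'}}{i!\,i'!}\psi(1+i,1+i'),$$

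$$G_1(t)=\lambda_1\sum_{i\ge0}\frac{(-t\lambda_1)^i}{i!}\psi(1+i,0).$$

Define $G_2$ symmetrically, and let $a_k(t)=E\lambda_ke^{-t\lambda_k}$.

In the definition of $T_{12}^{t,t'}$, write $x=y+(1+i)e_1+(1+i')e_2$. This gives

$$E_0\{T_{12}^{t,t'}(X;b)\mid\lambda\}=\sum_yp(y\mid\lambda,\beta^0)\,\lambda_1\lambda_2\sum_{i,i'}\frac{(-t\lambda_1)^i(-t'\lambda_2)^{i'}}{i!\,i'!}e^{Q_\delta(x)-Q_\delta(y)},$$

where the series converges absolutely for each $\lambda$. The one-node formula is analogous. Therefore, with integrability supplied by Step 2,

$$E_0T_{12}^{t,t'}=a_1(t)a_2(t')+\sigma EG(t,t'),\qquad E_0T_k^t=a_k(t)+\sigma EG_k(t).\tag{4}$$

*Step 2: uniform bounds.* Fix any value of $(Y,\sigma,\tau)$ in the ranges above, now allowing $\sigma=0$. For each $x\ge0$, the function $F(x+z)$ has the form (3) with measure $u^x\,d\nu(u)$, whose norm is at most $\|\nu\|$. Summing the series for $\phi_\sigma$ therefore gives

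$$\psi(z,w)=\iint u^{z-\gamma}v^{w-\gamma}\,d\tilde\nu(u,v)\quad(z,w\ge\gamma),\qquad\|\tilde\nu\|\le C.$$

Consequently

$$G(t,t')=\iint\lambda_1\lambda_2(uv)^{1-\gamma}e^{-t\lambda_1u-t'\lambda_2v}\,d\tilde\nu(u,v).\tag{5}$$

Since $y^{1-\gamma}e^{-y}\le1$ for $y\ge0$, complex $t,t'$ with positive real parts satisfy

$$|G(t,t')|\le C(\lambda_1\lambda_2)^\gamma(\operatorname{Re}t\,\operatorname{Re}t')^{\gamma-1}.\tag{6}$$

The functions $\psi(z,0)$, $\psi(0,w)$, $G_1$ and $G_2$ have the corresponding one-variable representations and bounds. We use $\tilde\nu$ only for a fixed value of $Y$, so its measurability in $Y$ is not needed.

*Step 3: a limiting identity.* Suppose the theorem fails for some $\eta$. Then for each $K$ there is an instance, of some dimension, with

$$\sigma>0,\qquad|\tau|>\eta,\qquad\Delta_{12}^K(b)/\sigma<1/K.$$

By Assumption 2 and (2), the laws of $Y$ are tight on $(0,\infty)^2\times\mathbb N_0^2\times[-2dU,2dU]^2$. Pass to a subsequence along which these laws and the numbers $\sigma,\tau$ converge, and use the same symbols for the limits.

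In the limit, $\sigma\ge0$ and $\tau\ne0$. The variables $\lambda_1,\lambda_2$ are independent and satisfy Assumption 2. The bound $\Pr(X_1=X_2=0)\ge\Lambda^{-2}Ee^{-\lambda_1-\lambda_2}$, which follows from (2), also passes to the limit. This probability is therefore positive.

The series defining $G,G_1,G_2$ are continuous in $(Y,\sigma,\tau)$. By (6), their second moments are bounded along the sequence, so their expectations converge. Substitute (4) into the definition of $\Delta_{12}^K$, divide by $\sigma$ and take the limit. We obtain

$$EG(t,t')=EG_1(t)\,a_2(t')+a_1(t)\,EG_2(t')+\sigma\,EG_1(t)\,EG_2(t')\tag{7}$$

for all $t,t'\in\{t_1,t_2,\ldots\}$. By (6), both sides are holomorphic for $\operatorname{Re}t,\operatorname{Re}t'>0$. The $t_r$ accumulate at $1/4$, so the identity theorem, applied in each variable, extends (7) to all $t,t'>0$.

*Step 4: Mellin transform.* For real $z\in(\gamma,\rho)$,

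$$\int_0^\infty t^{-z}\lambda u^{1-\gamma}e^{-t\lambda u}\,dt=\Gamma(1-z)\lambda^zu^{z-\gamma}.$$

Multiply (7) by $t^{-z}(t')^{-w}$, with $z,w\in(\gamma,\rho)$, and integrate. Fubini's theorem applies by (5), since $u^{z-\gamma}v^{w-\gamma}\le1$ and $E\lambda_1^z\lambda_2^w<\infty$. After cancelling the gamma functions,

$$\Phi(z,w)=\Phi_1(z)m_2(w)+m_1(z)\Phi_2(w)+\sigma\Phi_1(z)\Phi_2(w),\tag{8}$$

where $m_k(z)=E\lambda_k^z$ and

$$\Phi(z,w)=E\lambda_1^z\lambda_2^w\psi(z,w),\quad\Phi_1(z)=E\lambda_1^z\psi(z,0),\quad\Phi_2(w)=E\lambda_2^w\psi(0,w).$$

*Step 5: analytic continuation.* Let $z_0=3\rho/4$ and $\zeta_0=\arctan z_0$. Let $\Omega$ be the connected component containing $\zeta_0$ of the open set

$$\{\zeta:\operatorname{Re}\zeta>0,\ \cos\zeta\ne0,\ |\operatorname{Re}\tan\zeta|<\rho\}.$$

It contains $\zeta_0+\pi N$ for every integer $N\ge0$. To see this, move vertically from $\zeta_0$ to a large height, then horizontally by $\pi N$, and then back down. The formula

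$$\operatorname{Re}\tan(x+iy)=\frac{\sin2x}{\cos2x+\cosh2y}$$

shows that the real part lies in $(0,z_0]$ on the vertical segments and is uniformly small on the horizontal one.

On $\Omega$, define $f_0(\zeta)=\zeta^\theta$ and $f_x(\zeta)=F(x+\tan\zeta)$ for integers $x\ge1$. Because $\rho\le1$, these functions are holomorphic, and they are locally bounded uniformly in $x$. Near $\zeta_0$ we also have $f_0(\zeta)=F(\tan\zeta)$.

In (8), substitute $z=\tan\zeta$ and $w=\tan\zeta'$, and replace $F(X_1+z)$ and $F(X_2+w)$ by $f_{X_1}(\zeta)$ and $f_{X_2}(\zeta')$. Since $|\lambda^{\tan\zeta}|\le\lambda^\rho+\lambda^{-\rho}$, all the expectations are holomorphic on $\Omega\times\Omega$. The identity holds for real $\zeta,\zeta'$ near $\zeta_0$, and hence on all of $\Omega\times\Omega$.

Evaluate it at $\zeta=\zeta_0+\pi N$ and $\zeta'=\zeta_0+\pi N'$. Both tangents equal $z_0$. Thus $N$ enters only on the event $X_1=0$, through $u=\zeta^\theta$. Likewise $N'$ enters only on $X_2=0$, through $v=(\zeta')^\theta$. On the intersection of these events, $W=S_1u+S_2v+\tau uv$. Put

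$$\omega=(\lambda_1\lambda_2)^{z_0}\mathbf 1\{X_1=X_2=0\},\qquad\mathcal U=\{(\zeta_0+\pi N)^\theta:N\ge0\},$$

so that $0<E\omega<\infty$. Collecting the terms that depend on at most one of $u,v$, we find functions $g_1,\ldots,g_4$ with

$$E\{\omega\,\phi_\sigma(S_1u+S_2v+\tau uv)\}=g_1(u)+g_2(v)+\sigma g_3(u)g_4(v),\qquad u,v\in\mathcal U.\tag{9}$$

*Step 6: contradiction.* If $\sigma=0$, then (9) expresses $\tau uv\,E\omega$ as a function of $u$ plus a function of $v$. Taking a difference in each variable gives $\tau=0$, a contradiction.

If $\sigma>0$, then (9) shows that the kernel

$$H(u,v)=e^{\sigma\tau uv}E\{\omega e^{\sigma(S_1u+S_2v)}\}$$

has rank at most three on $\mathcal U\times\mathcal U$. The elements of $\mathcal U$ increase to infinity, and ratios of consecutive elements tend to one. As $k\to\infty$, we may therefore choose $u_i\in\mathcal U$ with $u_i/k\to i$ for $i=1,\ldots,4$. Since $S_1$ and $S_2$ are bounded,

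$$\log H(u_i,u_{i'})=\sigma\tau\,ii'k^2+o(k^2).$$

By the strict rearrangement inequality, exactly one permutation $\varpi$ of $\{1,\ldots,4\}$ maximizes $\tau\sum_ii\,\varpi(i)$. Its term dominates the expansion of the $4\times4$ determinant, which is therefore nonzero for large $k$. This contradicts the rank bound. ∎

### Proof of Theorem 3

Let $\delta=b-\beta^0$, and let $\mathcal E$ be its graph, which has maximum degree at most $2d$. Each edge of $\mathcal E$ meets at most $4d$ edges of $\mathcal E$, including itself. Hence

$$\sum_{e\in\mathcal E}\sigma_e(\delta)^2\le4d\|\delta\|_2^2.\tag{10}$$

Take $K$ from Theorem 2 with $\eta=1/(4\sqrt d)$. For $e\in\mathcal E$, choose $T_e$ among the one-node and two-node statistics in $\Delta_e^K$ to maximize the absolute value of

$$g_e=E_0T_e(X;b)-E_\kappa T_e(X;b).$$

By (1) and Lemma 1(b), $\Delta_e^K(b)\le C|g_e|$. Theorem 2 and (10) give $\|\delta\|_2\le C\|g\|_2+\|\delta\|_2/2$, so

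$$\|\delta\|_2\le C\|g\|_2.\tag{11}$$

Consider $f(X)=\sum_{e\in\mathcal E}g_eT_e(X;b)$, for which $E_0f-E_\kappa f=\|g\|_2^2$. We bound its standard deviation under both laws.

Under $\kappa$, let $\xi_e=E_\kappa\{T_e(X;b)\mid\lambda,X_{-e}\}$. By Lemma 1(a), this is a bounded function of the two random effects on $e$. Thus $\xi_e$ and $\xi_{e'}$ are independent when $e$ and $e'$ are disjoint. If, in addition, no edge of $b$ joins them, then $T_{e'}-\xi_{e'}$ is a function of $(\lambda,X_{-e})$ and is therefore uncorrelated with $T_e-\xi_e$. For each $e$, these conditions fail for at most $2d(2d+2)$ edges $e'\in\mathcal E$. Bounding the variances of $\sum g_e\xi_e$ and $\sum g_e(T_e-\xi_e)$ separately gives

$$\operatorname{sd}_\kappa(f)\le C\|g\|_2.$$

Under $\kappa^0$, the same argument applies to $f^0=\sum_eg_eT_e(X;\beta^0)$. By Lemma 1(b), (10) and (11),

$$|f-f^0|\le C\sum_e|g_e|\sigma_e(\delta)\le C\|g\|_2^2.$$

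Hence $\operatorname{sd}_0(f)\le C(\|g\|_2+\|g\|_2^2)$.

Write $h=h(p_\kappa,p_0)$. Factoring $p_0-p_\kappa$ as a difference of squares and applying Cauchy–Schwarz gives

$$\|g\|_2^2=\sum_x(f-E_\kappa f)(p_0-p_\kappa)\le h\big\{\|g\|_2^2+\operatorname{sd}_0(f)+\operatorname{sd}_\kappa(f)\big\}.$$

Thus $\|g\|_2\le C_0h(1+\|g\|_2)$. If $C_0h>1/2$, the theorem is trivial. Otherwise (11) gives $\|\delta\|_2\le Ch$. Finally, by Lemma 1,

$$\ell(D_j,D_j^0)=\sup_t\big|E_\kappa T_j^t(X;b)-E_0T_j^t(X;\beta^0)\big|\le C\|p_\kappa-p_0\|_1+C\|\delta\|_\infty\le Ch.\qquad∎$$

### Proof of Theorem 4

Write $R=R_n$ and $\mu=n^{-4}$. By Assumption 3, $P\le n$ and $R\le\sqrt n$ for large $n$. Steps 1–3 treat the sparse prior, and Step 4 treats the Gaussian prior.

*Step 1: a finite approximation.* Fix $b\in\mathcal B$, $\lambda_{-j}$ and a function $g$ with $|g|\le1$. As a function of $z=\lambda_j$, we can write $E\{g(X)\mid\lambda,b\}=Z_g(z)/Z(z)$, where

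$$Z(z)=e^{-z}\sum_kc_k\frac{z^k}{k!},\qquad Z_g(z)=e^{-z}\sum_kc_k'\frac{z^k}{k!},\qquad|c_k'|\le c_k.$$

Here $c_k$ is obtained by summing over $x_{-j}$ with $x_j=k$. After scaling so that the coefficient for $k=0$ is one, $\Lambda^{-1}\le c_k\le\Lambda$.

Differentiation takes forward differences of the coefficients. The $m$th derivatives of $Z$ and $Z_g$ are therefore bounded by $2^m\Lambda$ on $[0,\infty)$, while $Z\ge\Lambda^{-1}$ there. Choose $r_*>0$ with $\Lambda(e^{2r_*}-1)\le1/(2\Lambda)$. Taylor expansion shows that $Z_g/Z$ is holomorphic and bounded by $C$ on the disc of radius $r_*$ about every positive point. It follows that, for $b,b'\in\mathcal B$,

$$\|p(\cdot\mid\lambda,b)-p(\cdot\mid\lambda',b')\|_1\le C\sum_j|\lambda_j-\lambda_j'|+C\sum_{j<l}|b_{jl}-b_{jl}'|.\tag{12}$$

The first term comes from Cauchy's estimate. The second holds because changing $b$ to $b'$ changes the log pmf by at most $2U^2\sum_{j<l}|b_{jl}-b_{jl}'|$.

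Suppose that $D_j$ is supported on $(0,16R]$. Divide this range into $O(R)$ intervals of length at most $r_*$. On each interval, the Taylor polynomial of degree $m$ at the midpoint approximates $Z_g/Z$ within $C2^{-m}$. By Carathéodory's theorem, a measure with at most $m+2$ atoms in the interval has the same mass and first $m$ moments as the restriction of $D_j$.

Taking $m=\lceil4\log_2n\rceil$, we can thus replace $D_j$ by a distribution with at most $N=\lceil CR\log n\rceil$ atoms. This changes $p_\kappa$ by at most $C\mu$ in $\|\cdot\|_1$, whatever the other mixing distributions are. Do this for each $j$ in turn. Then round the atoms up to multiples of $\mu$, the weights to multiples of $n^{-6}$ summing to one, and the entries of $b$ toward zero to multiples of $\mu$.

By (12), the total change is at most $CP\mu\le Cn^{-3}$. The resulting parameters lie in a finite set $\mathcal N$. There are at most $P^{dP}$ admissible graphs, so

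$$\log|\mathcal N|\le CPN\log n\le Cn\varepsilon_n^2.\tag{13}$$

*Step 2: prior mass.* Conditioning every $D_j^0$ on $(0,R]$ changes $p_0$ by at most $2P\mu$ in $\|\cdot\|_1$. Hence some $\kappa^*=(b^*,D_1^*,\ldots,D_P^*)\in\mathcal N$ satisfies $\|p_{\kappa^*}-p_0\|_1\le Cn^{-3}$.

Fix $j$. Let $D_j^*$ have distinct atoms $z_i$ with weights $w_i$, for $1\le i\le N'\le N$. Put $I_i=(z_i-\mu,z_i]$, and let $I_0$ be the complement of their union in $(0,\infty)$. Since $R\ge\log n$, each of these sets has $D_*$-measure at least $e^{-CR}$.

The event $M_j\in[1/2,1]$ has fixed positive prior probability. Given such an $M_j$, the vector $(D_j(I_i))_{i=0}^{N'}$ is Dirichlet with parameters $\alpha_i\in[e^{-CR},1]$. Its density is at least $\prod_i\alpha_i$, because $\Gamma(M_j)\ge1$ and $\Gamma(\alpha_i)\le1/\alpha_i$. The box

$$(1-\mu)w_i\le D_j(I_i)\le(1-\mu)w_i+\mu/N',\qquad1\le i\le N',$$

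lies in the simplex and has volume $(\mu/N')^{N'}$. Its prior probability is therefore at least $e^{-CR^2\log n}$. On this box, (12) shows that replacing $D_j^*$ by $D_j$ changes the pmf by at most $C\mu$ in $\|\cdot\|_1$.

The event $\{b\in\mathcal B,\ \|b-b^*\|_\infty\le\mu\}$ has prior probability at least $e^{-CP\log n}$. By independence, the set $V=\{\kappa:\|p_\kappa-p_0\|_1\le Cn^{-3}\}$ satisfies

$$\Pi(V)\ge e^{-C_1n\varepsilon_n^2}.$$

We now use Le Cam's change of measure. Let $\bar p=\Pi(V)^{-1}\int_Vp_\kappa^{\otimes n}\,d\Pi$. Then $\|\bar p-p_0^{\otimes n}\|_1\le Cn^{-2}$, and the denominator in Bayes' formula is at least $\Pi(V)\bar p$. For any measurable set $S$ and test $\varphi$, integrating $(1-\varphi)\Pi(S\mid\text{data})$ against $\bar p$ gives

$$E_0\Pi(S\mid\text{data})\le E_0\varphi+Cn^{-2}+e^{C_1n\varepsilon_n^2}\sup_{\kappa\in S}E_\kappa(1-\varphi).\tag{14}$$

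*Step 3: tests.* Let $S=\{\kappa:b\in\mathcal B,\ h(p_\kappa,p_0)>J\varepsilon_n\}$ for a large constant $J\ge48$, and put $q(\kappa)=1-\prod_jD_j((0,16R])$.

The first test rejects if some observed count exceeds $8R$. By (2) and the Poisson Chernoff bounds,

$$\Pr(X_j>8R\mid\lambda)\le\Lambda e^{-6R}\ \text{ if }\lambda_j\le R,\qquad\Pr(X_j\le8R\mid\lambda)\le\Lambda e^{-2R}\ \text{ if }\lambda_j>16R.$$

Its type I error is at most $nP(n^{-4}+\Lambda e^{-6R})\le Cn^{-2}$. If $q(\kappa)\ge J\varepsilon_n^2$, its type II error is at most $\{1-q(\kappa)/2\}^n\le e^{-Jn\varepsilon_n^2/2}$ for large $n$.

If $\kappa\in S$ and $q(\kappa)<J\varepsilon_n^2$, condition each $D_j$ on $(0,16R]$ and apply Step 1. This produces a pmf $p_1$ indexed by $\mathcal N$ with

$$h^2(p_\kappa,p_1)\le2q(\kappa)+Cn^{-3}\le3J\varepsilon_n^2\le(J\varepsilon_n/4)^2.$$

In particular, $h(p_0,p_1)\ge3J\varepsilon_n/4$.

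We use the following testing theorem of Le Cam and Birgé (Ghosal and van der Vaart, 2017, Appendix D). If $h(p_0,p_1)=r$, there is a test of $p_0$ against $\{p:h(p,p_1)\le r/2\}$ with both errors at most $e^{-nr^2/8}$. Let $\varphi$ be the maximum of the first test and these tests for all $p_1$ indexed by $\mathcal N$ with $h(p_0,p_1)\ge3J\varepsilon_n/4$. By (13),

$$E_0\varphi\le Cn^{-2}+e^{(C-J^2/16)n\varepsilon_n^2},\qquad\sup_{\kappa\in S}E_\kappa(1-\varphi)\le e^{-Jn\varepsilon_n^2/2}.$$

Since $n\varepsilon_n^2\ge\log^3n$, taking $J$ large in (14) gives $E_0\Pi(S\mid\text{data})\le Cn^{-2}$. Theorem 3 completes the proof for the sparse prior.

*Step 4: the Gaussian prior.* Fix $P$ and $\kappa^0$. We claim that $b$ is bounded along any sequence of parameters with $p_\kappa\to p_0$ pointwise. Note that $p_0$ is positive everywhere.

For an upper bound, observe that

$$k!\,p_\kappa(ke_j+e_l)\,e^{b_{jl}F(k)F(1)}=\int\frac{\lambda_j^k\lambda_l}{A(\lambda,b)}\prod_mdD_m(\lambda_m)$$

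is log-convex in $k$, by Cauchy–Schwarz. Since $F$ is bounded and strictly increasing, its second difference $\nabla^2F(k)$ is negative at some integer $k$. At that point, log-convexity gives

$$b_{jl}F(1)\,|\nabla^2F(k)|\le\nabla^2\log\{k!\,p_\kappa(ke_j+e_l)\}.$$

The right side converges, so all entries of $b$ are bounded above.

For a lower bound, use $p(e_j\mid\lambda,b)=\lambda_jp(0\mid\lambda,b)\le\lambda_j$, which implies $p_\kappa(e_j)\le a+D_j([a,\infty))$ for $a>0$. Taking $a=\min_jp_0(e_j)/3$, we eventually have $D_j([a,\infty))\ge a$ for all $j$.

Suppose that $b_{jl}\to-\infty$ along a subsequence. All entries are bounded above and $F$ is strictly increasing, so $Q_b(x+e_j+e_l)-Q_b(x)\to-\infty$ for each $x$. Uniformly over $\lambda$ with $\lambda_j,\lambda_l\ge a$,

$$p(x\mid\lambda,b)\le\frac{p(x\mid\lambda,b)}{p(x+e_j+e_l\mid\lambda,b)}\le\frac{(x_j+1)(x_l+1)}{a^2}e^{Q_b(x+e_j+e_l)-Q_b(x)}\to0.$$

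These values of $\lambda$ have probability at least $a^2$. Every finite set then has $p_0$-probability at most $1-a^2$, which is impossible. This proves the claim.

It follows that there are $B>\|\beta^0\|_\infty$, a finite set $\mathcal X$ and $c>0$ such that

$$\|b\|_\infty>B\quad\Longrightarrow\quad\max_{x\in\mathcal X}|p_\kappa(x)-p_0(x)|>c.$$

Otherwise we could construct a sequence contradicting the claim. By Hoeffding's inequality, the empirical frequencies on $\mathcal X$ give a test against $\{\|b\|_\infty>B\}$ with both errors exponentially small in $n$.

Use this $B$ and $d=P-1$. The Gaussian density is bounded below on $\mathcal B$, so Steps 1–3 remain valid. Since $\varepsilon_n\to0$, (14) also gives $E_0\Pi(b\notin\mathcal B\mid\text{data})\le Cn^{-2}$. Theorem 3 again completes the proof. ∎

### Proof of Theorem 6

We use a standard Fano argument, as in Santhanam and Wainwright (2012). Put $m=\lfloor P/2\rfloor$ and $k=\lceil m/2\rceil\ge3$. A permutation $\varpi$ of $\{1,\ldots,m\}$ defines a matching with edges $(i,m+\varpi(i))$ and coefficients $a$.

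At most $\binom mk(m-k)!=m!/k!$ permutations agree with a given one in $k$ or more positions. Greedy selection therefore gives $k!$ permutations, any two of which differ in more than $m/2$ positions. Their coefficient matrices have different graphs. They are separated by $a$ in $\|\cdot\|_\infty$ and by at least $a\sqrt m\ge a\sqrt P/2$ in $\|\cdot\|_2$.

Each matched pair is an exponential tilt of two independent Poisson(1) variables, by a statistic with values in $[0,U^2]$. Under every tilt, this statistic has variance at most $U^4/4$. The Kullback–Leibler divergence of the pair from the untilted law is thus at most $\int_0^asU^4/4\,ds=a^2U^4/8$.

The mutual information between a uniformly chosen hypothesis and the data is consequently at most $nma^2U^4/8$. Since $\log k!\ge c'P\log P$, this is at most $0.1\log k!$ when $c$ is small. We also take $c\le B$, so that the hypotheses lie in $\mathcal B$. By Fano's inequality, every decoder has average error probability at least $1-0.1-\log2/\log6>1/2$. Decoding by the nearest hypothesis in either norm, or by the estimated graph, proves the three assertions. ∎

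### Proof of Theorem 7

Put $\xi=\sqrt{(\log P+s)/n}$. Fix a pair $(j,l)$, one of the statistics in $\Delta_{jl}^K$, and the supports of rows $j$ and $l$. By Lemma 1(b), the resulting class of functions is uniformly bounded and uniformly Lipschitz in at most $2d$ bounded parameters. For such a class, the expected supremum of the difference between sample and population means is at most $C/\sqrt n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

There are at most $3K^2P^{2d+2}$ such classes. The bounded differences inequality and a union bound show that, with probability at least $1-e^{-s}$,

$$\sup_{b\in\mathcal B}\max_{j<l}|\hat\Delta_{jl}(b)-\Delta_{jl}^K(b)|\le C\xi.$$

Work on this event. Suppose that $\|\hat\beta^{(k)}-\beta^0\|_\infty\le r_k$ for some $k\le\lfloor\log_2n\rfloor$, as holds for $k=0$. Round the entries in rows and columns $j,l$ of $\beta^0$ toward zero to the grid, and set all other entries to zero. The resulting matrix $b^\circ$ is listed in step (i), because $B/n\le r_k$. By (1) and Lemma 1(b), $\Delta_{jl}^K(b^\circ)\le C/n$.

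The minimizer $b$ in step (ii) therefore satisfies $\Delta_{jl}^K(b)\le C\xi$. It also satisfies $\sigma_{jl}(b-\beta^0)\le3r_k$. Theorem 2 gives

$$\|\hat\beta^{(k+1)}-\beta^0\|_\infty\le C_2\xi+r_k/4,$$

where we may take $C_2\ge B$. The right side is at most $r_{k+1}$ whenever $r_k\ge4C_2\xi$.

Let $k^*$ be the first index with $r_{k^*}<4C_2\xi$. It is at most $\lfloor\log_2n\rfloor+1$, since the radius at that index is below $B/n$. By induction, the error of $\hat\beta^{(k^*)}$ is at most $r_{k^*}$. Later rounds move each entry by at most $\sum_{k\ge k^*}2r_k=4r_{k^*}$ in total. Hence $\|\hat\beta-\beta^0\|_\infty\le20C_2\xi$. ∎
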